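\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bbm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{Shrink and Perturb: Optimal Tracking of a Drifting Multi Armed Bandit by an L2 Regularized Policy Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Regularized and perturbed policy gradient for drifting MAB}
\institute{}
\maketitle

\begin{abstract}
An $L2$ penalty is observed to help the softmax policy gradient leave a poor initial guess. When the rewards drift, such guesses recur, because the algorithm's own past solutions become obsolete. We determine what the penalty achieves in this situation, for $k$ arms whose means have total variation at most $V\ge1$ over $T$ steps. The following rates hold for constant coefficients and up to logarithms. Without the penalty, a single change can cost a regret of order $T$, whether or not noise is added to the preferences. With the penalty alone, the best worst-case regret is of exact order $V^{1/(k+1)}T^{k/(k+1)}$. With the penalty and a small Gaussian noise, the regret is at most $k^2V^{1/3}T^{2/3}$ from any initial guess. No bandit algorithm has a better dependence on $V$ and $T$.
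\end{abstract}

\section{Introduction}

Policy gradient methods are a standard tool of Reinforcement Learning, and the Multi Armed Bandit (MAB) with softmax parametrization \cite[section 2.8]{SB} is the simplest setting in which to study them. Ani\c{t}a and Turinici \cite{AT24} added an $L2$ penalty of strength $\gamma$ to this procedure. They proved convergence for large $\gamma$, and found numerically that a small $\gamma$ helps when the initial guess is biased. Their sequel \cite{AT26} names bandits with shifting means as a reason to care about such guesses. A parallel observation comes from deep learning. Networks trained on changing data lose their ability to learn, and this is eased by $L2$ regularization, particularly when noise is also added to the weights \cite{Dohare}. The combination is known as \emph{shrink and perturb} \cite{AA}.

We ask how well the regularized policy gradient tracks a best arm that keeps changing, and what the noise contributes. The table gives the answer. It shows the worst-case regret under the best constant coefficients, for fixed $k$ and $1\le V\le T/k$, up to powers of $\log T$. Every entry is both an upper and a lower bound.

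\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
 & no perturbation & with perturbation\\
\midrule
no $L2$ term & $T$ & $T$\\
with $L2$ term & $V^{\frac1{k+1}}\,T^{\frac k{k+1}}$ & $V^{\frac13}\,T^{\frac23}$ (minimax rate)\\
\bottomrule
\end{tabular}
\end{center}

After a review of related work, section~\ref{sec:notations} fixes the setting. Section~\ref{sec:results} proves the main result, proposition~\ref{prop:main}, and then the other entries of the table. Section~\ref{sec:conclusion} discusses their scope. Two auxiliary lemmas are in the appendix.

\subsection{Brief literature review}

With exact gradients, Mei et al.\ \cite{Mei20} obtained the rate $O(1/t)$, with a constant that degrades near suboptimal Dirac masses. Almost sure convergence of the stochastic algorithm was shown in \cite{Mei23}, and for every constant step in \cite{Mei24}. Finite time regret bounds are due to Baudry et al.\ \cite{Baudry}, Lattimore \cite{La,Lb}, and Jia and Ouyang \cite{JO}; they need a step adapted to the gaps between arms. For the $L2$ penalty, \cite{AT24} treats the concave regime, where $\gamma$ exceeds the range of the means, and \cite{AT26} treats vanishing $\gamma$. All these results concern fixed means. Hennes et al.\ \cite{NeuRD} exhibit a changing environment in which the softmax policy gradient adapts poorly. We know of no earlier tracking guarantee for this algorithm.

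For general algorithms, the drifting problem was solved by Besbes, Gur and Zeevi \cite{BGZ}. Their Theorem 1 states that for $1/k\le V\le T/k$, every policy has regret at least $c(kV)^{1/3}T^{2/3}$ in some Bernoulli environment of variation at most $V$. They nearly match this with variants of Exp3, which use importance weights and forced exploration. The algorithm studied here uses neither, and is never restarted.

With noise, our update is a stochastic gradient Langevin step \cite{WT} for a non-concave objective at low temperature. General guarantees for such dynamics can be exponential in the dimension and in the inverse temperature \cite{RRT}. We obtain polynomial bounds from a new potential, built so that the policy gradient step has almost no first order effect on it, whatever the rewards. Its construction uses the classical description of separable convex minimization over a base polytope \cite{Fuj}. From \cite{La,Lb} we borrow the use of $e^{-H(a)}$ to bound the preferences, and the idea of a hard instance with two close arms and $k-2$ bad ones.

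\section{The softmax policy gradient with $L2$ regularization, perturbation and drifting rewards}\label{sec:notations}

There are $k\ge2$ arms and $T\ge2$ steps $t=0,\dots,T-1$. An \emph{environment} assigns in advance to each arm $a$ and time $t$ a reward law on $[0,1]$, with mean $q_t(a)$. The agent holds a preference vector $H_t\in\R^k$, with $H_0$ deterministic. It draws $A_t$ from
\begin{equation}
\Pi_t(a)=\frac{e^{H_t(a)}}{Z_t},\qquad Z_t=\sum_{b=1}^ke^{H_t(b)},
\end{equation}
receives a reward $R_t$, and updates
\begin{equation}\label{eq:update}
H_{t+1}=H_t+\rho\,(u_t-\gamma H_t)+s\,\xi_t,\qquad
u_t(a)=(R_t-\bar R_t)(\one_{a=A_t}-\Pi_t(a)).
\end{equation}
The $\xi_t$ are standard Gaussian vectors, independent of each other and of the randomness used to draw arms and rewards. Let $\Fcal_t$ be the information available before $A_t$ is drawn, and $\E_t=\E[\,\cdot\,|\Fcal_t]$. The baseline $\bar R_t$ is any function of this information with values in $[0,1]$. With $s=0$ and the mean of past rewards as baseline, \eqref{eq:update} is the algorithm of \cite{AT24}. We always assume
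\begin{equation}
0<\rho\le1,\qquad 0\le\lambda:=\rho\gamma\le1,\qquad s\ge0 .
\end{equation}

Write $v_t=\langle q_t,\Pi_t\rangle$. Direct computation gives $|u_t(a)|\le1$, $\sum_au_t(a)=0$ and
\begin{equation}\label{eq:moments}
\E_tu_t(a)=\Pi_t(a)(q_t(a)-v_t),\qquad
\E_tu_t(a)^2\le\Pi_t(a)(1-\Pi_t(a)),
\end{equation}
as well as $\E_t|u_t(a)|\le2\Pi_t(a)(1-\Pi_t(a))$. The instantaneous regret and the variation are
\begin{equation}
r_t=\max_aq_t(a)-v_t,\qquad \Vcal(t',t)=\sum_{j=t'}^{t-1}\|q_{j+1}-q_j\|_\infty .
\end{equation}
The regret is $\E\sum_{t<T}r_t$. Its supremum over environments with $\Vcal(0,T-1)\le V$ is denoted $\Reg(T,V)$.

Throughout, $L$ is a number with $L\ge C_0\log(kT)$, where $C_0$ is a large absolute constant. The event
\begin{equation}
\Ecal=\{\|\xi_t\|_\infty\le\sqrt L\ \text{ for all }t<T\}
\end{equation}
fails with probability at most $2kTe^{-L/2}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute until section~\ref{sec:shrink}.

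\section{Theoretical tracking results}\label{sec:results}

We begin with a preliminary result, valid with or without noise. Once the policy is good, it stays good until the means move.

\begin{lemma}\label{lem:nofall}
Set $d=3(\rho+s\sqrt L)$ and $\omega=72kL(\gamma+d^2/\rho)+1/T$. Let $t_1$ satisfy $\lambda(1-\lambda)^{t_1}\|H_0\|_\infty\le d/3$. Then, with probability at least $1-T^{-4}$,
\begin{equation}\label{eq:nofall}
r_t\le r_{t'}+4k\omega+17k\,\Vcal(t',t)\qquad\text{for all }t_1\le t'\le t<T .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $d\le1/2$, since otherwise $\omega\ge1$. Replace $\xi_j$ by $\xi_j\one_{\|\xi_j\|_\infty\le\sqrt L}$. It is still centered, and nothing changes on $\Ecal$. Iterating \eqref{eq:update} gives, for $j\ge t_1$,
\begin{equation}\label{eq:step}
\lambda\|H_j\|_\infty\le2d/3,\qquad\|H_{j+1}-H_j\|_\infty\le d .
\end{equation}
Fix $t'\le t$. Put $\delta=\Vcal(t',t)$, $w=\omega+4\delta$, $q=q_{t'}$ and $J_j=\langle q,\Pi_j\rangle$. For $t'\le j<t$ write $g(a)=\Pi_j(a)(q(a)-J_j)$ and $D=H_{j+1}-H_j$. Since $\sum_ag(a)=0$,
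\[
J_{j+1}-J_j=\frac{\sum_ag(a)(e^{D(a)}-1)}{\sum_a\Pi_j(a)e^{D(a)}} .
\]
With $\|D\|_\infty\le d\le1/2$ this yields
\begin{equation}\label{eq:taylor}
|J_{j+1}-J_j|\le3d\|g\|_1\le 3d,\qquad|J_{j+1}-J_j-\langle g,D\rangle|\le3d^2\|g\|_1 .
\end{equation}

Call an interval $[iw,(i+1)w]\subset[0,1]$, $i$ an integer, \emph{free} if it is at distance at least $w$ from every $q(a)$. At most $3k$ such intervals are not free. Suppose $J_j$ lies in a free one. Then $\|g\|_1\ge w$. Also, $q_j(a)-v_j$ differs from $q(a)-J_j$ by at most $2\delta\le|q(a)-J_j|/2$, so
\[
\langle g,\E_ju_j\rangle\ge\tfrac12\|g\|_2^2\ge\tfrac1{2k}\|g\|_1^2 .
\]
Jensen's inequality with weights $|g(a)|/\|g\|_1$ bounds the effect of the penalty:
\[
|\langle g,H_j\rangle|\le\sum_a|g(a)|\log\frac1{\Pi_j(a)}\le\|g\|_1\log\frac k{\|g\|_1}\le L\|g\|_1 .
\]
By \eqref{eq:taylor} and $\|g\|_1\ge\omega$, with $\kappa=\rho/(36kd^2)$,
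\[
\E_j[J_{j+1}-J_j]\ge\frac{\rho\|g\|_1^2}{2k}-(\lambda L+3d^2)\|g\|_1\ge\frac{\rho\|g\|_1^2}{4k}\ge\kappa\,\E_j(J_{j+1}-J_j)^2 .
\]
We have $3d\le\min(w/2,1/\kappa)$ and $\kappa w/2\ge L$. By lemma~\ref{lem:barrier} applied to $-J$, a given free interval is crossed downward during $[t',t]$ with probability at most $Te^{-L}$. If none is crossed, then $J_t\ge J_{t'}-(3k+2)w$. Hence $r_t\le r_{t'}+(3k+2)w+2\delta$, which implies \eqref{eq:nofall}. A union bound over at most $T^2$ pairs $(t',t)$ and $T$ intervals ends the proof.
\qed\end{proof}

\subsection{Regularization with perturbation}

\begin{proposition}\label{prop:main}
Let $1/T\le s\le1$, $\rho=s/L$, $\gamma=s/L^4$ and $\|H_0\|_\infty\le e^L$. There is an integer $W=W(s)$, with $4/s^2\le W\le CkL^8/s^2$, such that:
\begin{enumerate}
\item in every environment, with probability at least $1-T^{-3}$,
\begin{equation}\label{eq:tracking}
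r_t\le Ck^2L^3s+Ck\,\Vcal(t-W,t)\qquad\text{for all }W\le t<T;
\end{equation}
\item if $1\le V\le T$ and $s=(V/T)^{1/3}$, then
\begin{equation}
\Reg(T,V)\le Ck^2L^8\,V^{1/3}T^{2/3}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}
Item 1 controls every iterate, and nothing is assumed about gaps or ties between arms. The initial guess enters only through $\log\|H_0\|_\infty$. By \cite[Theorem 1]{BGZ}, the exponents of $V$ and $T$ in item 2 are optimal among all algorithms.
\end{remark}

\begin{proof}
{\bf Item 1:} Here $\lambda=s^2/L^5$. Let $n=\lceil3L/\lambda\rceil$, $m=\lceil CkL^{3/2}\rceil$ and $W=(m+1)n$. On $\Ecal$ we have $\|H_j\|_\infty\le e^L+T(1+\sqrt L)\le e^{2L}$ for all $j$.

Fix $t\ge W$, and let $a$ be a best arm at time $t$. Apply lemma~\ref{lem:discovery} below to the $m$ consecutive blocks of length $n$ that end at $t$. On $\Ecal$, apart from an event of probability at most $(1-c/(k\sqrt L))^m\le e^{-L}$, some $t'\in[t-mn,t]$ satisfies $q_{t'}(a)-v_{t'}\le1/T$. Then $r_{t'}\le1/T+2\Vcal(t',t)$. As $t'\ge n$, lemma~\ref{lem:nofall} applies with $t_1=n$, and $\omega\le CkL^3s$. A union bound over $t$ gives \eqref{eq:tracking}.

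\noindent{\bf Item 2:} Sum \eqref{eq:tracking} over $t$ and use $\sum_t\Vcal(t-W,t)\le WV$. The regret is at most $1+W+Ck^2L^3sT+CkWV\le Ck^2L^8(sT+V/s^2)$.
\qed\end{proof}

The next lemma is the core of the argument. A forgotten arm receives no gradient, so the noise must carry it up to the largest preference. The probability of this is a Gaussian tail, and a crude bound on the largest preference would make it useless. We show that the gradient cannot lift the other preferences much above the maximum of $k$ independent Gaussians.

\begin{lemma}\label{lem:discovery}
Take the coefficients of proposition~\ref{prop:main} and $n=\lceil3L/\lambda\rceil$. For every arm $a$ and every $t_0$ with $t_0+n<T$, on the event $\|H_{t_0}\|_\infty\le e^{2L}$,
\[
\Pbb\big(q_t(a)-v_t\le1/T\text{ for some }t\in[t_0,t_0+n]\ \big|\ \Fcal_{t_0}\big)\ge\frac c{k\sqrt L}.
\]
\end{lemma}
\begin{proof}
Condition on $\Fcal_{t_0}$ and relabel so that $t_0=0$ and $a=1$. Let $\tau$ be the first time at which $q_t(1)-v_t\le1/T$. Replace $u_t$ by $u_t\one_{t<\tau}$, which does not alter the process up to time $\tau$. For the modified process, $\Pi_n(1)\ge1-1/T$ implies $\tau\le n$. So it is enough to bound the probability of this event from below.

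Let $\Gcal_t$ be generated by $\Fcal_t$ and the whole sequence $(\xi_j(1))_j$. This enlargement does not change the conditional law of $A_t$, $R_t$ and $(\xi_t(b))_{b\ne1}$. Therefore $\bar u_t=\E[u_t|\Gcal_t]$ satisfies
\begin{equation}\label{eq:ubar}
\bar u_t(1)\ge0,\qquad|\bar u_t(b)|\le\Pi_t(b),\qquad\textstyle\sum_b\bar u_t(b)=0 .
\end{equation}
Set
\[
\sigma^2=s^2\sum_{j<n}(1-\lambda)^{2j},\qquad x=\sqrt{2\log k},\qquad\theta_t=\frac x\sigma(1-\lambda)^{n-t}.
\]
Then $\sigma^2\ge s^2/(4\lambda)=L^5/4$ and $1\le x\le\sqrt L$. Thus $\sigma/x\ge L^2/2$ and $\theta_t\le1$.

\noindent{\bf The other arms.} Let $\Pcal$ be the polytope of lemma~\ref{lem:polytope}, in the $k-1$ coordinates $b\ne1$. Define
\begin{equation}
\Psi_t=\min_{z\in\Pcal}\ \sum_{b\ne1}\exp\big(\theta_t(H_t(b)-z(b))\big).
\end{equation}
Let $z$ be the minimizer, $\psi(b)$ the corresponding summands, and $\psi_*$ the largest of them. The point $(1-\lambda)z$ lies in $\Pcal$, and $(1-\lambda)\theta_{t+1}=\theta_t$. Using this point in $\Psi_{t+1}$ and writing $\theta=\theta_{t+1}$,
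\begin{align*}
\E[\Psi_{t+1}|\Gcal_t]&\le\sum_{b\ne1}\psi(b)\,\E\big[e^{\theta\rho u_t(b)+\theta s\xi_t(b)}\big|\Gcal_t\big]\\
&\le e^{\theta^2s^2/2}\sum_{b\ne1}\psi(b)\big(1+\theta\rho\,\bar u_t(b)+\theta^2\rho^2\big).
\end{align*}
By lemma~\ref{lem:polytope}, $\psi(b)<\psi_*$ forces $H_t(b)<\max_{b'}H_t(b')-L$, hence $\Pi_t(b)\le e^{-L}$. With \eqref{eq:ubar},
\[
\sum_{b\ne1}\psi(b)\bar u_t(b)=-\psi_*\bar u_t(1)+\sum_{b\ne1}(\psi(b)-\psi_*)\bar u_t(b)\le ke^{-L}\Psi_t .
\]
It follows that $\E[\Psi_{t+1}|\Gcal_t]\le\Psi_t\exp\big(\theta_{t+1}^2(s^2/2+\rho^2)+ke^{-L}\big)$. Now $s^2\sum_{t<n}\theta_{t+1}^2=x^2$, and the choice $z=0$ gives $\Psi_0\le k\exp(e^{-L})$. Hence
\[
\E[\Psi_n|\Gcal_0]\le k\exp\big(x^2/2+x^2/L^2+(kT+1)e^{-L}\big)\le2e^{x^2}.
\]
By Markov's inequality, $\Psi_n\le8e^{x^2}$ with probability at least $3/4$ given $\Gcal_0$. Since $z(b)\le L\log k$ on $\Pcal$, in that case
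\begin{equation}\label{eq:others}
\max_{b\ne1}H_n(b)\le\sigma(x+3/x)+L\log k .
\end{equation}

\noindent{\bf The first arm.} With $\beta_t=(1-\lambda)^{n-1-t}$,
\[
H_n(1)=(1-\lambda)^nH_0(1)+\rho\sum_{t<n}\beta_tu_t(1)+N,\qquad N=s\sum_{t<n}\beta_t\xi_t(1).
\]
The variable $N$ is $\Gcal_0$-measurable, Gaussian and centered, with variance $\sigma^2$. The middle term is the sum of a nonnegative drift and a martingale of variance at most $\sigma^2/L^2$. By Chebyshev's inequality, with probability at least $3/4$ given $\Gcal_0$,
\begin{equation}\label{eq:first}
H_n(1)\ge N-1-2\sigma/L .
\end{equation}

Both $L\log k+L+1$ and $2\sigma/L$ are at most $\sigma/x$. So if $N\ge\sigma(x+5/x)$, then \eqref{eq:others} and \eqref{eq:first} give $H_n(1)\ge H_n(b)+L$ for all $b\ne1$, and $\Pi_n(1)\ge1-1/T$. The two estimates hold together with probability at least $1/2$ given $\Gcal_0$. Finally, integrating the Gaussian density over $[x+5/x,\,x+6/x]$ gives
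\[
\Pbb\big(N\ge\sigma(x+5/x)\big)\ge\frac{c\,e^{-x^2/2}}x\ge\frac c{k\sqrt L},
\]
which ends the proof.
\qed\end{proof}

\subsection{A decay schedule for fixed means}

The choice of a decay schedule was left open in \cite{AT24}. For the perturbed algorithm, letting all three coefficients decay like $t^{-1/2}$ gives a regret of order $\sqrt T$ up to logarithms, which is the optimal order \cite{Auer}.

\begin{corollary}
Suppose the means do not depend on $t$, and $\|H_0\|_\infty\le e^L$. For $j=0,1,\dots$ in turn, run $W(s_j)$ steps with the coefficients of proposition~\ref{prop:main} for $s_j=2^{-j}$, never resetting $H$. With probability at least $1-1/T$,
\[
r_t\le Ck^{5/2}L^7/\sqrt{t+1}\qquad\text{for all }t<T.
\]
\end{corollary}
\begin{proof}
Every epoch begun before $T$ has $s_j\ge1/T$. By proposition~\ref{prop:main}, epoch $j$ ends with $r_t\le Ck^2L^3s_j$. On $\Ecal$, by \eqref{eq:step}, it also ends with $\lambda\|H_t\|_\infty\le2d/3$, and in particular $\|H_t\|_\infty\le e^L$. In the next epoch $\lambda$ is divided by $4$ and $d$ by $2$, so lemma~\ref{lem:nofall} applies from its first step. By a union bound, $r_t\le Ck^2L^3s_j$ throughout every epoch $j$; for $j=0$ this is trivial. In epoch $j$ we have $t+1\le CkL^8/s_j^2$, and the claim follows.
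\qed\end{proof}

\subsection{Regularization without perturbation}\label{sec:shrink}

From now on $H_0=0$, $L=C_0\log(kT)$ and $B=kL$, and \emph{constants may depend on $k$}. We subtract from $\xi_t$ the mean of its coordinates. This leaves the policies unchanged and ensures $\sum_aH_t(a)=0$. Consequently $Z_t\ge1$, and
\begin{equation}\label{eq:dominant}
\Pi_t(1)\ge3/4\quad\Longrightarrow\quad H_t(1)\ge1/2 .
\end{equation}
When $s=0$ we also have $\|H_t\|_\infty\le T$ and $\lambda\|H_t\|_\infty\le\rho$. We write $e_1=(1,0,\dots,0)$ and $\bar e_1=(0,1,\dots,1)$. The first two lemmas allow $s>0$, for use in section~\ref{sec:zero}.

\begin{lemma}\label{lem:apriori}
Let $y_t(a)=e^{-H_t(a)}$. Then
\begin{equation}\label{eq:y}
\E_ty_{t+1}(a)\le e^{s^2/2}\Big[y_t(a)^{1-\lambda}+\frac{\rho\,e^{\lambda H_t(a)}}{Z_t}\big(\rho+v_t-q_t(a)\big)\Big].
\end{equation}
If $t\le T$ and $s^2t\le1$, then $\E\|H_t\|_\infty\le B$ and $\Pbb(\|H_t\|_\infty>B)\le e^{-L/2}$.
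\end{lemma}
\begin{proof}
Inequality \eqref{eq:y} follows from \eqref{eq:moments} and $e^x\le1+x+x^2$ for $|x|\le1$. As $e^{\lambda H_t(a)}\le Z_t$, the bracket is at most $y_t(a)+3$. So $\E y_t(a)\le8T$ when $s^2t\le1$. The coordinates of $H_t$ sum to zero, hence $\|H_t\|_\infty\le k\log\sum_ay_t(a)$. The inequalities of Jensen and Markov give the two bounds.
\qed\end{proof}

\begin{lemma}\label{lem:slow}
Let $n\ge1$, $t_0+2n\le T$, $\lambda n\le1$ and $s^2(t_0+n)\le1$. Any environment given before $t_0$ can be continued so that the regret on $[t_0,t_0+2n)$ is at least $cn/L$. On this interval the means start at $e_1$ or $\bar e_1$ and switch at most once, from $e_1$ to $\bar e_1$.
\end{lemma}
\begin{proof}
First continue with means $e_1$, so that $r_t=p_t:=1-\Pi_t(1)$. All sums below are over $t_0\le t<t_0+n$. If $\sum\E p_t\ge n/8$ we are done, so assume the contrary. Summing the expected increments of $H_t(1)$ and using lemma~\ref{lem:apriori},
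\[
\rho\sum\E[p_t(1-p_t)]\le2B+\lambda nB\le3B .
\]
Let $O_t=p_t/(1-p_t)$ and $\eta=\min\{1,48B/(\rho n)\}\ge1/T$. If $O_t>\eta$, then either $p_t>1/2$, or $\eta<1$ and $p_t(1-p_t)>\eta/4$. By Markov's inequality, each alternative has time-averaged probability at most $1/4$. So some deterministic $t_*\in[t_0,t_0+n)$ has $\Pbb(O_{t_*}\le\eta)\ge1/2$. We use the means $\bar e_1$ from $t_*$ on.

Write $O_t=\sum_{b\ne1}O_t(b)$, with $O_t(b)=e^{H_t(b)-H_t(1)}$. We have $\E_t|u_t(b)-u_t(1)|\le4O_t$, and $e^x\le1+4|x|$ for $|x|\le2$. By concavity, $O_t(b)^{1-\lambda}\le\eta^{-\lambda}(O_t(b)+\lambda\eta)$. Hence, as long as $O_t\le8\eta$,
\[
\E_tO_{t+1}\le e^{s^2}(1+16\rho O_t)\,\eta^{-\lambda}(O_t+k\lambda\eta)\le e^{CL/n}(O_t+k\eta/n).
\]
Let $m=\lfloor cn/L\rfloor$ with $c$ small, and stop $O_t$ when it exceeds $8\eta$. Given $O_{t_*}\le\eta$, the stopped process has expectation at most $2\eta$ at time $t_*+m$. Thus, with probability at least $3/8$, $O_t\le8$ on all of $[t_*,t_*+m]$. At each of these $m+1$ times, $r_t=\Pi_t(1)\ge1/9$.
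\qed\end{proof}

We can now describe the algorithm of \cite{AT24} over the whole range of its coefficients.

\begin{proposition}\label{prop:shrink}
Let $s=0$ and $1\le V\le T$. With the convention $V/0=\infty$, set
\begin{equation}
M=\min\Big\{T,\ \rho T+\gamma^{\frac1{k-1}}T+\frac V{\rho\gamma}\Big\}.
\end{equation}
Then:
\begin{enumerate}
\item $cL^{-C}M\le\Reg(T,V)\le CL^2M$;
\item up to the same factors, $\inf_{\rho,\gamma}\Reg(T,V)$ equals $V^{\frac1{k+1}}T^{\frac k{k+1}}$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf Item 1, upper bound:} Let $\epsilon=C_1(\rho+(\gamma L)^{1/(k-1)})$, with $C_1\ge2$ large. The bound is trivial unless $\gamma>0$ and $\epsilon\le1$. Fix an arm, labelled $1$, and a starting time, relabelled $0$, and condition on the past. Let $n=2\lceil2B/\lambda\rceil$. Let $\tau$ be the first time at which $q_t(1)-v_t\le\epsilon$ or $\|H_t\|_\infty>B$. We claim that $\Pbb(\tau\le n)\ge1/2$.

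Suppose not, and consider
\[
U_t=y_t(1)+\frac\epsilon{16k}\sum_{b\ne1}y_t(b).
\]
Here $e^{\lambda H_t(a)}\in[1/2,2]$. For $t<\tau$, the second term in the bracket of \eqref{eq:y} is thus at most $-\rho\epsilon/(4Z_t)$ for $a=1$, and at most $4\rho/Z_t$ otherwise. Its total contribution to $U$ is nonpositive. Since $y^{1-\lambda}\le(1-\lambda)y+\lambda$, we get $\E_tU_{t+1}\le(1-\lambda)U_t+2\lambda$ for $t<\tau$. As $U_0\le2e^B$, it follows that $\E[U_t\one_{t<\tau}]\le3$ for $n/2\le t<n$. For these $t$, the event $\{t<\tau,\ U_t\le12\}$ has probability at least $1/4$. On it, since $\prod_ay_t(a)=1$,
\[
\frac{\Pi_t(b)}{\Pi_t(1)}=y_t(1)^2\prod_{a\ne1,b}y_t(a)\le C\epsilon^{2-k}\qquad(b\ne1),
\]
so $\Pi_t(1)\ge c\epsilon^{k-2}$. Summing the expected increments of $H_t(1)$ up to $\tau\wedge n$ gives
\[
c\rho\epsilon^{k-1}n-\lambda nB\le2B+2\le\lambda n .
\]
This means $\epsilon^{k-1}\le C\gamma L$, which is false for $C_1$ large. The claim is proved.

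We conclude as in proposition~\ref{prop:main}, with $\lceil2L\rceil$ blocks of total length $W\le CL^2/\lambda$. Lemma~\ref{lem:apriori} excludes $\|H_t\|_\infty>B$, and lemma~\ref{lem:nofall} applies with $t_1=0$ and $d=3\rho$. With probability at least $1-1/T$, for all $t\ge W$,
\[
r_t\le\epsilon+CL(\gamma+\rho)+C/T+C\,\Vcal(t-W,t).
\]
Summation over $t$ gives the upper bound. For the lower bound we treat the three terms of $M$ separately.

\noindent{\bf Item 1, the term $V/(\rho\gamma)$:} Take $n=\lfloor\min(T/2,1/\lambda)\rfloor$. Apply lemma~\ref{lem:slow} on $\lfloor\min(T/2n,(V+1)/2)\rfloor$ consecutive intervals, then freeze the means. The variation is at most $V$, so
\begin{equation}\label{eq:lowV}
\Reg(T,V)\ge c\min(T,V/\lambda)/L .
\end{equation}

\noindent{\bf Item 1, the term $\rho T$:} Take Bernoulli rewards with fixed means $(\frac12+\Delta,\frac12,\dots,\frac12)$, where $\Delta=\rho/(320kB^2)$. With $\chi_t=\Pi_t(1)(1-\Pi_t(1))$,
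\[
\E_tu_t(1)=\Delta\chi_t,\qquad\|\E_tu_t\|_1=2\Delta\chi_t,\qquad\E_tu_t(1)^2\ge\tfrac3{16}\chi_t .
\]
By lemma~\ref{lem:apriori}, $m_t=\E\|H_t\|_2^2\le2kB^2$ and $\E[\|H_t\|_\infty\chi_t]\le B\,\E\chi_t+Te^{-L/2}$. Expanding the square,
\begin{align*}
m_{t+1}&\ge(1-\lambda)^2m_t-4\rho\Delta\,\E[\|H_t\|_\infty\chi_t]+\tfrac3{16}\rho^2\,\E\chi_t\\
&\ge(1-\lambda)m_t+\tfrac18\rho^2\,\E\chi_t-2\lambda kB^2-1/T .
\end{align*}
Iterating, $\Sigma_t=\sum_{j<t}(1-\lambda)^{t-1-j}\E\chi_j\le40kB^2/\rho^2$. Therefore $\E H_t(1)=\rho\Delta\Sigma_t\le1/8$. On the other hand, with $\alpha=\Pbb(\Pi_t(1)<3/4)$, \eqref{eq:dominant} gives
\[
\E H_t(1)\ge(1-\alpha)/2-B\alpha-Te^{-L/2}.
\]
Thus $\alpha\ge1/(8B)$ and $\E r_t\ge\Delta/(32B)$, so that
\begin{equation}\label{eq:lowrho}
\Reg(T,V)\ge c\rho T/L^3 .
\end{equation}

\noindent{\bf Item 1, the term $\gamma^{1/(k-1)}T$:} First take deterministic rewards $e_1$, and let $\mathcal R$ be the regret. Then $u_t(1)\ge0$, so $H_t(1)\ge0$, and \eqref{eq:dominant} gives $\E H_t(1)\ge\frac12-2\E r_t$. Summing the expected increments of $H_t(1)$ gives $\lambda\sum_t\E H_t(1)\le\rho\mathcal R$. Hence
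\begin{equation}\label{eq:lowgamma}
\mathcal R\ge\gamma T/(2+4\gamma),
\end{equation}
which settles the case $k=2$.

Let now $k\ge3$ and $\gamma>0$. For a large constant $K$, define $\epsilon$, $\Delta$ and $h$ by
\[
\epsilon^{k-1}=K\gamma L,\qquad\Delta=\frac\epsilon{K^2L},\qquad e^{-h}=\epsilon^{k-2}.
\]
Let $c_1>0$ be small, chosen after $K$. We may assume
\begin{equation}\label{eq:reductions}
\epsilon\le c_1/L,\qquad\rho\le c_1\Delta/L,\qquad\lambda T\ge L/c_1 .
\end{equation}
Indeed, if one of these fails, the desired bound follows from \eqref{eq:lowgamma}, \eqref{eq:lowrho} or \eqref{eq:lowV} respectively. In particular $1\le h\le\log T$.

Take deterministic rewards, equal to $(0,\frac12,0,\dots,0)$ before $t_1=\lfloor T/2\rfloor$ and to $(\frac12+\Delta,\frac12,0,\dots,0)$ afterwards. We show that the algorithm stays on arm $2$. Let $\tau$ be the first time at which $H_t(a)>1$ for some $a\ne2$, or $t\ge t_1$ and $H_t(2)<h$.

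Consider a time $t<\tau$. Then $H_t(2)\ge1-k$, so $\Pi_t(2)\ge c$ and $v_t\ge c$. Write $Q=\sum_{b\ge3}\Pi_t(b)$ and $D=H_{t+1}-H_t$. We have $|D(a)|\le2\rho$ and
\begin{equation}\label{eq:D2}
\E_tD(a)^2\le2\rho\big[\rho\,\Pi_t(a)(1-\Pi_t(a))+\lambda|H_t(a)|\big].
\end{equation}
If moreover $t\ge t_1$, then
\begin{equation}\label{eq:pi1}
\Delta\Pi_t(1)\le\Delta e^{1-h}=e\gamma/K .
\end{equation}
There are three drifts to estimate. The constants $c,C$ in them do not depend on $K$.
\begin{enumerate}
\item[(a)] If $q_t(a)=0$ and $H_t(a)\in[\frac12,1]$, then $\E_tD(a)\le-c\rho\Pi_t(a)-\lambda H_t(a)$.
\item[(b)] Let $t\ge t_1$ and $H_t(1)\in[\frac12,1]$. Then $Q\le C\epsilon^2$. For $k\ge4$ this follows from $Q\le ke^{1-h}$, and for $k=3$ from $H_t(3)\le-h$. By \eqref{eq:reductions}, $Q\le\Delta$, so $q_t(1)-v_t\le2\Delta$. With \eqref{eq:pi1}, $\E_tD(1)\le2e\lambda/K-\lambda/2\le-\lambda/4$.
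\item[(c)] Let $H_t(2)\le h+1$. The preferences sum to zero, so some $b\ge3$ has $H_t(b)\ge-(h+2)/(k-2)$. Also $Z_t\le ke^{h+1}$. Hence $Q\ge c\epsilon^{k-1}=cK\gamma L$. Now $\frac12-v_t$ equals $(Q+\Pi_t(1))/2$ before $t_1$, and $Q/2-\Delta\Pi_t(1)$ afterwards. By \eqref{eq:pi1}, it is at least $(Q+\Delta\Pi_t(1))/5$ in both cases. Since $|H_t(2)|\le kL$, for $K$ large
\[
\E_tD(2)\ge c\rho\,(Q+\Delta\Pi_t(1))+\lambda|H_t(2)|+\lambda .
\]
\end{enumerate}
By \eqref{eq:D2} and \eqref{eq:pi1}, in each case the absolute value of the drift is at least $\kappa\,\E_tD(a)^2$, with $\kappa=c\Delta/\rho\le1/(2\rho)$. By \eqref{eq:reductions}, $\kappa\ge4L$. Apply lemma~\ref{lem:barrier}. Except with probability $kTe^{-L}$, up to time $\tau$ no $H(a)$ with $a\ne2$ crosses $[\frac12,1]$ upward, and $H(2)$ does not cross $[h,h+1]$ downward.

Let $\tau_1$ be the first time at which $H_t(2)\ge h+1$. By (c), $\lambda\E[\tau_1\wedge\tau\wedge t_1]\le h+2$. So $\tau_1\wedge\tau<t_1$ with probability at least $3/4$. If this holds and none of the crossings occurs, then $\tau\ge T$. In that case $r_t\ge\Delta\Pi_t(2)\ge c\Delta$ for all $t\ge t_1$. The regret is therefore at least $c\Delta T\ge c\gamma^{1/(k-1)}T/L$.

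\noindent{\bf Item 2:} Let $x=(V/T)^{1/(k+1)}$. If $\rho\le x$ and $\gamma\le x^{k-1}$, then $V/(\rho\gamma)\ge xT$. So $M\ge xT$ in all cases, and $M\le3xT$ for $\rho=x$, $\gamma=x^{k-1}$.
\qed\end{proof}

\subsection{Behavior when $\gamma=0$}\label{sec:zero}

It remains to check that the noise is of no use without the penalty.

\begin{proposition}\label{prop:zero}
Let $\gamma=0$. For all $0<\rho\le1$ and $s\ge0$, there is an environment whose means change at most once and in which the regret is at least $cT/L^3$.
\end{proposition}
\begin{proof}
If $T<4L^2$, the first step with means $e_1$ suffices. If $T\ge4L^2$ and $s^2T\le4L^2$, apply lemma~\ref{lem:slow} with $t_0=0$ and $n=\lfloor T/(4L^2)\rfloor$.

Suppose $s^2T>4L^2$. Take deterministic rewards $\bar e_1$ before $t_1=\lceil T/2\rceil$, and $e_1$ afterwards. Before $t_1$ we have $u_t(1)\le0$. So for $t\ge t_1$,
\[
H_t(1)\le N_t+\sum_{t_1\le j<t}|u_j(1)|,\qquad N_t=s\sum_{j<t}\xi_j(1).
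\]
The steps of $N$ have variance between $s^2/2$ and $s^2$. Hence $N_{t_1}\le-3s\sqrt T$ with probability bounded below by an absolute constant. By independence and Kolmogorov's inequality, the same is true of the event $G=\{N_t\le-s\sqrt T\text{ for all }t_1\le t\le T\}$.

Let $\tau$ be the first $t\ge t_1$ with $H_t(1)>-L$. Since $\Pi_t(1)\le e^{H_t(1)}$, the sum $\sum_{t_1\le j<\tau\wedge T}|u_j(1)|$ exceeds $1$ with probability at most $2Te^{-L}$. When it does not and $G$ holds, $H_t(1)\le1-2L$ on $[t_1,\tau\wedge T]$, so $\tau>T$. Then $r_t\ge1-e^{-L}$ for all $t\ge t_1$, and the regret is at least $cT$.
\qed\end{proof}

\section{Summary and discussion}\label{sec:conclusion}

The penalty and the noise play different roles. The penalty limits the memory of the algorithm to about $1/(\rho\gamma)$ steps, and without it tracking fails (proposition~\ref{prop:zero}). However, it only brings a forgotten preference back to zero, while the preferred arm stays far above zero. For $k\ge3$, an improvement smaller than about $\gamma^{1/(k-1)}$ can then go unnoticed (proposition~\ref{prop:shrink}). The noise removes this obstacle. It lets every arm challenge the preferred one within about $k$ memory lengths, and the gradient rejects the challengers that are clearly worse (proposition~\ref{prop:main}). With ten arms and $V=1$, the regret drops from $T^{10/11}$ to $T^{2/3}$. This ranking of the methods agrees with the one observed for neural networks in \cite{Dohare}, although our proofs say nothing about networks.

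Several limitations remain. The factor $k^2$ is larger than the minimax factor $k^{1/3}$, and we do not know the true dependence on $k$. The tuning uses the ratio $V/T$. Its powers of $L$ were chosen for the proof, and we report no simulations. Rewards are bounded, whereas \cite{AT24} needs only second moments. Finally, the lower bounds concern constant coefficients with $\rho\le1$ and $\rho\gamma\le1$; they do not cover restarts or adaptive steps.

\appendix
\section{Appendix}

The first lemma is a standard drift estimate, in the spirit of \cite{Hajek}.

\begin{lemma}\label{lem:barrier}
Let $(X_t)$ be adapted, $D_t=X_{t+1}-X_t$, and $\tau$ a stopping time. Let $x\in\R$ and $w,\kappa>0$. Suppose that for all $t<\tau\wedge T$ we have $|D_t|\le\min(w/2,1/\kappa)$, and that $\E_tD_t\le-\kappa\E_tD_t^2$ if moreover $X_t\in[x-w,x]$. Then
\[
\Pbb\big(X_{t'}\le x-w\text{ and }X_t>x\text{ for some }t'<t\le\tau\wedge T\big)\le Te^{-\kappa w/2}.
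\]
\end{lemma}
\begin{proof}
On this event there is a time $j\ge1$ with $X_j\in(x-w,x-w/2]$, from which $X$ stays in $(x-w,x]$ until it exceeds $x$. Fix $j$. Start $e^{\kappa X_t}$ at time $j$, and stop it at $\tau\wedge T$ or on leaving $(x-w,x]$. It is a supermartingale, because $\E_te^{\kappa D_t}\le1+\kappa\E_tD_t+\kappa^2\E_tD_t^2\le1$. By the maximal inequality, this value of $j$ contributes at most $e^{-\kappa w/2}$. Sum over $j$.
\qed\end{proof}

The second lemma provides the polytope used in the potential $\Psi_t$. The argument with tight sets is classical \cite{Fuj}.

\begin{lemma}\label{lem:polytope}
Let $m\ge1$, $f(0)=0$ and $f(j)=Lj\log(m/j)$ for $1\le j\le m$. Write $z(S)=\sum_{b\in S}z(b)$ and
\[
\Pcal=\Big\{z\in\R^m:\ \textstyle\sum_bz(b)=0,\ \ z(S)\le f(|S|)\text{ for all }S\Big\}.
\]
The set $\Pcal$ is compact and convex, contains $0$, and satisfies $z(b)\le L\log m$. Let $\theta>0$ and $h\in\R^m$, and let $z$ minimize $\sum_be^{\theta(h(b)-z(b))}$ over $\Pcal$. Then $h-z$ attains its maximum at every $b$ such that $h(b)\ge\max_ah(a)-L$.
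\end{lemma}
\begin{proof}
Only the last assertion needs proof. Call $S$ \emph{tight} if $z(S)=f(|S|)$. Since $f$ is concave, $S\mapsto f(|S|)-z(S)$ is submodular. It is also nonnegative, so unions and intersections of tight sets are tight.

Let $S$ be the set where $h-z$ is maximal, and assume $j=|S|<m$. For $a\in S$ and $b\notin S$, slightly increasing $z(a)$ and decreasing $z(b)$ by the same amount lowers the objective. This move must leave $\Pcal$, so some tight set contains $a$ and not $b$. Intersecting these sets over $b$, and then taking the union over $a$, shows that $S$ is tight. Hence, for $b\notin S$,
\[
z(b)\le f(j+1)-f(j)=\frac{f(j)}j-L(j+1)\log\Big(1+\frac1j\Big)\le\frac{z(S)}j-L .
\]
Also $h(b)-z(b)<(h(S)-z(S))/j$. Adding the two inequalities gives $h(b)<h(S)/j-L\le\max_ah(a)-L$.
\qed\end{proof}

\end{document}
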